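# Read, Recompute, or Keep: The Optimal Throughput of Offloaded Generative Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Offloading engines for large language models (LLMs) spend most of their decoding time moving weights and the key-value (KV) cache. FlexGen introduced a schedule that is optimal among the orders of one fixed computation. We determine the optimum over all exact engines that use the feed-forward blocks as black boxes. Such an engine may compress the cache, code it across prompts, recompute it, speculate, and delay requests. Let $K$ be the average size of a sequence's cache, stored as hidden states of $w$ bits. For deep models whose context is sufficiently shorter than their hidden size, we prove that in the worst case, per generated token,

$$\text{bits read from disk}+w\cdot\text{block evaluations}+\text{memory}\cdot\text{passes over the weights}\ \ge\ (1-o(1))K .$$

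Every division of $K$ among the three terms is asymptotically achievable. We also show that unlimited recomputation saves a factor equal to the depth in weight loads, and no more. Thus, without a disk for the cache, generating text needs more loads than scoring it by a factor equal to the context length.

## 1. Introduction

When an LLM does not fit on a GPU, its layers are streamed in one after another, and a large batch shares the cost of each load. The batch brings a cost of its own, because every sequence has a KV cache. In the OPT-175B profile of Sheng et al. (2023), decoding takes 11,315 seconds. Reading the cache takes 7,046 of them and reading the weights takes 3,047.

This paper asks how much of that cost is unavoidable. Sheng et al. model inference as the traversal of a fixed graph, prove that their diagonal block schedule is an asymptotically optimal traversal, and show that their zig-zag schedule is within $2\times$ of it. The model assumes that each cache entry is computed once, kept until its sequence ends, and read in full for every token. An engine need not do any of these things. It can recompute entries from the tokens, process several candidate tokens in one pass, or store an arbitrary encoding of many caches together.

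The first challenge in ruling out such methods is that attention has a short output. An engine never has to exhibit the cache. It only has to produce one weighted average of it.

The second challenge is that reads can be shared between unrelated sequences. Let $X$ and $Y$ be the value matrices of two sequences, and read $X$, $X+Y$ and $Y$ in this order. The first sequence obtains $a^\top X$ from the first read, chooses a new query $a'$, and obtains $a'^\top X$ from the other two. The second obtains $b^\top Y$ from the first two reads and $b'^\top Y$ from the third. Three reads have answered four adaptive queries. A proof therefore cannot charge each read to one sequence.

**(Contribution 1)** We prove one inequality that relates disk traffic, computation, memory and weight loads for every black-box engine (Theorem 4.1). It shows in particular that, in a deep model, coding across sequences gives only a lower-order gain.

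**(Contribution 2)** We prove a second inequality that does not charge for computation at all (Theorem 4.2). It separates generation from scoring.

**(Contribution 3)** We show that three simple schedules and their mixtures attain the first inequality with the same leading constant (Theorem 4.3). This identifies the whole trade-off region.

## 2. Related Work

On the **system** side, the closest work is FlexGen (Sheng et al., 2023). Partial recomputation (Jiang et al., 2025), speculative decoding (Leviathan et al., 2023), and storing the residual stream in place of keys and values (Qasim et al., 2026) all fall outside its formulation. Our upper bounds use only FlexGen's schedules and these known storage and recomputation ideas. The lower bounds are the new part.

On the **theory** side, Hong and Kung (1981) introduced pebbling bounds for I/O, and Saha and Ye (2024) studied the I/O of one attention computation. Haris and Onak (2025) and Chen et al. (2026) prove space bounds for streaming attention, and Bergach (2026) turns such a bound into a cost over time. Haverbeck et al. (2026) study the hardness of attention after preprocessing. These results treat keys and values as inputs. They do not cover an engine that can rebuild them from tokens or share resources over a batch.

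Our tools come from two other areas. Charging random-oracle labels to memory is the method of Dwork et al. (2005), Alwen and Serbinenko (2015) and Blocki et al. (2018). Replaying a computation on different challenges is used by Alwen et al. (2017). Grouping queries by access pattern is a form of cell sampling (Panigrahy et al., 2010), which Clifford et al. (2015) apply to matrix-vector products. Our tree of time windows follows Pătraşcu and Demaine (2006), and the accounting over nested windows resembles that of Engebretsen and Sudan (2002). We combine these ideas so that they lose neither a constant factor nor a factor for each time scale.

## 3. Background: LLM Inference

**Generative Inference.** A model has $l$ layers, hidden size $h$ and a vocabulary of size $V$. A hidden state lies in $\{0,\dots,2^p-1\}^h$ and takes $w=ph$ bits. The state $x_i^0$ is a fixed embedding of the $i$-th token and its position. Layer $j$ computes

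$$z_i^j=x_i^{j-1}+\mathrm{Attn}_j(x_1^{j-1},\dots,x_i^{j-1}),\qquad x_i^j=f_j(z_i^j).$$

Here $\mathrm{Attn}_j$ is causal softmax attention with linear query, key and value maps. The vector $z_i^j$ is rounded to $r$ fractional bits, by a fixed rule with error at most $2^{-r}$. The map $f_j$ is the position-wise feed-forward block, including its residual connection. The next token is obtained from $x_i^l$ by an affine read-out and an arg max.

There are $P$ prompts of length $s$, and each is extended by $n$ tokens. We write $N=s+n$.

**Memory Analysis.** The keys and values of a layer are functions of its input states. We therefore measure the average cache of a sequence by

$$K=l\,w\,(s+n/2).$$

Storing keys and values separately, as FlexGen does, takes $2K$ bits.

## 4. Limits of Offloading

### 4.1 Problem Formulation

An *engine* knows the prompts, the embedding, the attention matrices and the read-out. It runs in *slots*, subject to the following rules.

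- At most $c$ layers are resident. Each slot begins with one *load*, which makes a layer of the engine's choice resident.
- A *call* evaluates $f_j$, for a resident layer $j$, on any vector. This is the only access to $f_j$.
- The disk starts empty and consists of pages of $w$ bits. The engine may read pages and write arbitrary contents to them. Writes are free.
- Within a slot, scratch space and all other computation are free. Only the disk, the slot number and $M$ bits of memory survive a load.
- Generated tokens go to a write-only output, in any order and at any time.

The engine may be randomized. Dividing the totals of a run by $Pn$, we obtain three costs per generated token: $Q$ bits read from disk, $C$ calls, and $\Lambda$ loads. One pass over the offloaded weights takes about $l-c$ loads.

### 4.2 Cost Model and Optimality

Let $\lambda$ be an integer such that $p,h,l,N,V,P,M\le 2^\lambda$. Engines use $\lambda$-bit disk addresses and stop after at most $2^\lambda$ loads, calls and reads in total. For $\varepsilon$ below an absolute constant, we assume

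$$s,\,n,\,l-c\ge\frac1\varepsilon,\qquad l\ge\frac\lambda\varepsilon,\qquad V\ge\frac{lN}{\varepsilon^2},\qquad h\ge\frac N\varepsilon\Big(p+\frac{\lambda^2}\varepsilon\Big),\qquad M\ge w. \tag{1}$$

We also assume that the prompts differ pairwise within their first $s_0=\lceil\varepsilon s\rceil$ tokens, since a common prefix can be cached once. All $O(\cdot)$ terms hide absolute constants. If all quantities are polynomial in $h$, then $\lambda=O(\log h)$.

**Theorem 4.1.** *Under these assumptions there is a distribution over models, with one attention head and $r=O(p+\lambda^2/\varepsilon)$, with the following property. For every engine, with probability $1-O(\varepsilon)$, either the output is incorrect or*

$$Q+wC+\frac{M\Lambda}{l-c}\ \ge\ (1-O(\varepsilon))K. \tag{2}$$

In words, for each token, each cache entry must be read, recomputed, or kept in memory for a full pass.

**Theorem 4.2.** *If $c=1$, the same statement holds with (2) replaced by*

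$$2Q+M\Lambda\ \ge\ (1-O(\varepsilon))K. \tag{3}$$

**Theorem 4.3.** *Assume (1), $M\ge K/\varepsilon$ and $P\ge lM/(\varepsilon K)$. For all $\alpha_1,\alpha_2,\alpha_3\ge0$ with sum 1, there is an engine that is correct on every model and satisfies*

$$Q\le(\alpha_1+O(\varepsilon))K,\qquad wC\le(\alpha_2+O(\varepsilon))K,\qquad \frac{M\Lambda}{l-c}\le(\alpha_3+O(\varepsilon))K .$$

*For $c=1$ there is also such an engine with $Q=0$ and $M\Lambda\le(1+O(\varepsilon))K$.*

The proofs are in Appendix A. In the hard model, each layer draws fresh attention weights for the next one. We show that an engine that answers such a query within a time window has handled enough information in that window to recover nearly the whole value matrix. We then add this information over a tree of windows. Depth ensures that two queries to the same matrix are usually far apart compared with their durations, which prevents the double counting in the example of Section 1.

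## 5. Implications

The statements below concern correct runs on the hard models.

**Maximum throughput.** Suppose the disk delivers $\beta$ bits per second, the processor makes $\varphi$ calls per second, and $l-c$ loads take $t$ seconds. The time per token is at least each of $Q/\beta$, $C/\varphi$ and $t\Lambda/(l-c)$. Hence (2) gives

$$\text{tokens per second}\ \le\ (1+O(\varepsilon))\,\frac{\beta+w\varphi+M/t}{K}.$$

**Block schedules.** Let $M$ be the total capacity of the machine, so that $Q=0$. Every engine with $wC=O(\varepsilon K)$ needs $(1-O(\varepsilon))(l-c)K/M$ loads per token. This is the cost of the diagonal block schedule when it caches hidden states. That schedule thus remains optimal against engines that make $\varepsilon N$ times as many calls as ordinary decoding.

**Generation vs. scoring.** Take $c=1$ and $Q=0$, in the setting of Theorem 4.3. With free computation, the optimal number of loads per generated token is $(1\pm O(\varepsilon))K/M$. Scoring given texts handles $\lfloor M/(Nw)\rfloor$ of them in one pass, which costs $(1+O(\varepsilon))lw/M$ loads per token. Generation is more expensive by a factor of at least $(1-O(\varepsilon))(s+n/2)$.

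**Limitations.** The bounds are asymptotic worst-case bounds for exact generation. They do not exclude savings on particular trained models or from lossy methods. They require a context shorter than the hidden size, as in (1). The hard feed-forward blocks are random functions, and we prove nothing about engines that exploit the internal algebra of a two-matrix MLP.

## 6. Conclusion

We determined the trade-off between cache traffic, recomputation and weight loads for black-box offloaded generation, including its leading constant. Longer contexts and unrestricted access to the weights remain open.

## A. Appendix

### A.1 Notations

Logarithms are to base 2 unless written $\ln$.

| Var | Meaning |
|---|---|
| $T$ | number of slots, $\Lambda Pn$ |
| $L$ | length of the shortest windows, $l-c-2$ |
| $A$ | range of the attention weights, $2^{\lceil\lambda^2/\varepsilon\rceil}$ |
| $w'$ | number of bits in the value block, $(1-O(\varepsilon))w$ |
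| $H(x\mid y)$ | prefix Kolmogorov complexity |

We often use the bound $N\lambda^2\le\varepsilon w$, which follows from (1).

### A.2 Three Schedules and the Proof of Theorem 4.3

Keep the last $c-1$ layers resident. A pass through the model then takes $l-c+1=(1+O(\varepsilon))(l-c)$ loads. The initial $c-1$ loads are negligible by the assumption on $P$.

**Read.** Use the zig-zag schedule with all $P$ prompts in one block and all states on disk. Then $Q\le K$. There are $n$ passes, so $M\Lambda/(l-c)=O(M/P)=O(\varepsilon K)$. Each state is computed once, so $wC\le lwN/n=O(\varepsilon K)$.

**Keep.** Use the diagonal schedule with all states in memory. Admit prompts so that $\lfloor\rho t\rfloor$ have entered after $t$ passes, and let each active sequence produce one token per pass. Any $k$ consecutive passes admit at most $\rho k+1$ prompts. The memory in use is therefore at most

$$lw\Big(s(\rho n+1)+\sum_{k=1}^{n-1}\big(\rho(n-k)+1\big)\Big)\le(\rho n+2)K .$$

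Set $\rho n=M/K-2$. There are at most $P/\rho+n+1$ passes, so $M\Lambda/(l-c)\le(1+O(\varepsilon))K$. Also $Q=0$ and $wC=O(\varepsilon K)$.

**Recompute.** Use the same admission rule, but store only the tokens and the states of the current layer. Recompute every position in every pass. Then $Q=0$ and $wC\le K$. In the memory bound above, $K$ is replaced by $(1+\varepsilon)K/l$. Raising $\rho$ accordingly gives $M\Lambda/(l-c)\le(1+O(\varepsilon))K/l$. For $c=1$ this is the last claim of the theorem.

To prove the first claim, divide the prompts among Read, Recompute and Keep in proportions $\alpha_1,\alpha_2,\alpha_3$. Rounding and start-up add $O(\varepsilon K)$ to each term. ∎

### A.3 The Hard Model

Let $r=p+\lceil\log(NA)\rceil+O(1)$. A hidden state at position $i$ has four blocks. The first three use one coordinate per bit.

- The *tag* has $N$ fields. The first $i$ hold nonzero binary codes of the first $i$ tokens, and the others are zero.
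- The *position* is the $i$-th unit vector of length $N$.
- The *challenge* represents a vector $a\in\{1,\dots,A\}^N$. It holds each $\ln a_k$ in binary, with $r$ fractional bits.
- The *value* $v$ fills the remaining coordinates with $p$-bit integers.

By (1), the first three blocks use $O(\varepsilon h)$ coordinates. The value therefore has $w'=(1-O(\varepsilon))w$ bits.

The embedding writes token $i$ into field $i$ of an otherwise zero vector. Layer 1 attends uniformly and averages the tags. The coordinates of $z_i^1$ that exceed $1/(2N)$ then spell out the whole prefix. In every later layer, the query is the vector of stored logarithms, the key is the position, and the value map projects onto the value block. All three maps are linear. The attention score of position $k$ is $\ln a_k\pm2^{-r}$.

On input $z$, the block $f_j$ reads a token string $u$ from the tag, using the threshold $1/(2N)$. It returns zero if the tag is malformed. For $j<l$ it returns the tag and position of $u$ together with a uniformly random *label* $(a,v)$, except that $v=0$ when $|u|<s_0$. For $j=l$ the label is a uniformly random token, written in binary. The read-out scores each token by minus its Hamming distance from this code. Labels are independent for distinct pairs $(j,z)$.

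Write $z^j(u)$ for the input of $f_j$ at the last position when the model runs on $u$. Distinct strings $u$ give distinct inputs.

**Lemma A.1.** *Let $j\ge2$ and $|u|=i$. Let $v_1,\dots,v_i$ be the values produced by layer $j-1$, and let $a$ be its challenge at position $i$. Then $z^j(u)$ determines $a$ and the integer vector*

$$y=\Big(\sum_{k\le i}a_k\Big)v_i+\sum_{k\le i}a_kv_k .$$

*Proof.* The residual connection preserves the challenge, and $r$ bits of $\ln a_k$ determine $a_k$. The value block of $z^j(u)$ equals $y/\sum_{k\le i}a_k$, up to an error $O(2^{p-r})$ in each coordinate. After multiplying by $\sum_{k\le i}a_k\le NA$, the error is below $1/2$. ∎

Each $v_k$ has a positive coefficient in $y$. So once $a$ and the other values are fixed, $z^j(u)$ determines $v_k$.

### A.4 Guessing, Speculation and Recomputation

Fix the engine's coins. We may assume that it never repeats a call within a slot. A call is *valid* if it evaluates $f_j$ at $z^j(u)$ for some $j\ge2$ and $|u|\ge s_0$. The string $u$ may be speculative.

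**Lemma A.2.** *Let $c=1$. With probability $1-O(\varepsilon)$, every slot makes at most $(1+O(\varepsilon))(M/w+q)$ valid calls, where $q$ is the number of pages it reads.*

*Proof.* Fix $j\ge2$ and all blocks except $f_{j-1}$. The labels $f_{j-1}(z^{j-1}(u))$ are independent for distinct $u$. Fix also a slot number, a memory content, and a list of $q$ page contents. These determine the calls of a slot in which layer $j$ is resident.

Consider $k$ of those calls. If all are valid, their tags are distinct. Fix all challenges of layer $j-1$ and reveal its values in order of increasing $|u|$. By Lemma A.1, all $k$ calls are valid with probability at most $2^{-kw'}$.

Let $k$ be the least integer with $k(w'-\lambda)\ge M+qw+5\lambda$. Take a union bound over the $2^{M+qw}$ contents and the at most $2^{k\lambda}$ sets of calls, and then over $j$, $q$ and the slot number. With probability $1-O(2^{-\lambda})$, every slot has fewer than $k$ valid calls. Since $M\ge w$ and $2^{-\lambda}\le\varepsilon$, the claim follows. ∎

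A valid call at $z^2(ux)$, where $x$ is a token, is *lucky* if $f_l$ has not yet been called at $z^l(u)$ and its token there is $x$.

**Lemma A.3.** *With probability $1-O(\varepsilon)$, both of the following hold.*

*(a) If the output is correct, the engine has called $f_l$ at $z^l(u)$ for every prefix $u$, with $s\le|u|<N$, of every output sequence.*

*(b) At most $\varepsilon Pn$ of the first $2PnlN$ valid calls to layer 2 are lucky.*

*Proof.* Fix $f_1,\dots,f_{l-1}$. This fixes every $z^j(u)$. Given the run so far, the token at an uncalled input of $f_l$ is uniform. For (a), consider the first output token whose input was never called, if there is one. It is correct with probability $1/V$. For (b), each call is lucky with probability at most $1/V$. The expected count is at most $2\varepsilon^2Pn$, and Markov's inequality applies. ∎

A *node* is a triple $(b,j,i)$, where $b$ is a prompt, $2\le j\le l$ and $s_0\le i<N$. Its *input* is $z^j(u)$, where $u$ is the length-$i$ prefix of the correct sequence $b$. For $j\ge3$, its *parents* are the nodes $(b,j-1,k)$ with $s_0\le k\le i$. Nodes of layer 2 have no parents.

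Nodes of one layer have distinct tags. We can therefore sample the model as follows. Draw an independent label for each node and an independent background model $F$. Compute the inputs of the nodes, and overwrite $F$ at those inputs with the chosen labels.

Define the *guarded run* of the engine by changing how calls are answered. A call is *accepted* if it is made at the input of a node whose parents have all been accepted earlier. An accepted call receives that node's label, and every other call is answered by $F$.

Once $F$ and the token labels are fixed, the guarded run uses the challenge and value of a node only after accepting it. Indeed, the test for acceptance needs only $F$, the tokens, and the labels of accepted parents. Hence **the challenges and values of nodes not yet accepted are uniform and independent of the guarded run so far.**

**Lemma A.4.** *With probability at least $1-2^{\lambda-w'}$, the real run equals the guarded run, and no node is called before all its parents.*

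*Proof.* Consider a call of the guarded run whose layer and tag belong to a node with an unaccepted parent. The value of that parent is uniform. By Lemma A.1, the call equals the node's input with probability at most $2^{-w'}$. If this happens for none of the at most $2^\lambda$ calls, the two runs receive the same answers. ∎

### A.5 Recovering the Cache from a Window

We first show that few matrices can agree often with a given table of answers.

**Lemma A.5.** *Let $\mathbf a$ be a uniform vector with entries in $\{1,\dots,A\}$. Let $a^{(1)},\dots,a^{(m)}$ be disjoint subvectors, each of length at most $N$ and of total length $R\le A^{N/2}$. Let $g$ be any function and let $\gamma\ge1$. Let $\mathcal L$ be the set of tuples of integer matrices $(X_1,\dots,X_m)$, with rows from a fixed set of at most $2^w$ vectors, such that*

$$\Pr_{\mathbf a}\Big[g(\mathbf a)=\big(a^{(1)\top}X_1,\dots,a^{(m)\top}X_m\big)\Big]\ge2^{-\gamma}.$$

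*Then $\log|\mathcal L|\le 2N\gamma+1+6w\gamma/\log A$.*

*Proof.* Draw $2N$ independent copies of $\mathbf a$. For each $t\le m$, stack the copies of $a^{(t)}$ as the rows of a matrix $B_t$. Call a column of $B_t$ *dependent* if it lies in the rational span of the earlier columns of $B_t$. Let $D$ be the total number of dependent columns.

A subspace of dimension at most $N$ contains at most $A^N$ points of $\{1,\dots,A\}^{2N}$. So, given all earlier columns, a column is dependent with probability at most $A^{-N}$. It follows that

$$\Pr[D\ge d]\le R^dA^{-Nd}\le A^{-Nd/2}.$$

Let $d$ be the least integer for which the right side is at most $2^{-2N\gamma-1}$. Then $d-1\le6\gamma/\log A$.

A tuple in $\mathcal L$ agrees with $g$ on all the copies with probability at least $2^{-2N\gamma}$. Thus it agrees and $D<d$ with probability at least $2^{-2N\gamma-1}$. On the other hand, the product $B_tX_t$ and the rows of $X_t$ at dependent columns determine $X_t$. When $D<d$, at most $2^{w(d-1)}$ tuples can therefore agree. Taking expectations gives $|\mathcal L|\,2^{-2N\gamma-1}\le2^{w(d-1)}$. ∎

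All complexities $H(\cdot)$ below are conditional on the parameters, the prompts, the finite tables of the engine and of the public parts of the model, and $F$. We use subadditivity, the fact that fewer than $2^k$ strings have complexity below $k$, and symmetry of information (Li and Vitányi, 2008):

$$H(x,y\mid z)=H(x\mid z)+H(y\mid x,z)\pm O\big(\log(|x|+|y|+2)\big).$$

For our strings the error is $O(\lambda)$. For a set $R$ of nodes below layer $l$, let $v(R)$ list their names and values.

**Definition A.6.** For $2\le j\le l-2$ and $s<i<N$, the *task* $(b,j,i)$ is the interval of slots from the first acceptance of node $(b,j,i)$ to the first acceptance of node $(b,j+1,i)$. Its *matrix* is the pair $(b,j)$. Its *rows* are the nodes $(b,j,k)$ with $s_0\le k<i$, and its *size* is $i-s_0$.

For an interval $U$ of slots, let $e_U$ count the accepted calls and page reads in $U$. The *record* $Z_U$ lists the endpoints of $U$, the memory at its start, the contents of the pages read, and the time, node and answer of each accepted call. Thus

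$$H(Z_U)\le M+we_U+O(\lambda)(1+e_U). \tag{4}$$

**Lemma A.7.** *With probability $1-O(2^{-\lambda})$, the following holds in the guarded run. For every interval $U$ and every nonempty set of tasks contained in $U$ that have distinct matrices, the set $D$ of all their rows satisfies*

$$H(v(D)\mid Z_U)=O(\varepsilon w e_U/\lambda).$$

*Proof.* Fix $U$. Call a node *old* if it was accepted before $U$. Condition on $F$, all tokens, all values, and the challenges of the old nodes. This fixes the memory and the disk at the start of $U$. The run in $U$ is now a function of the remaining challenges, which are uniform. We regard them as a uniform vector $\mathbf a$ with one challenge for every node, whose entries at old nodes are ignored.

The *pattern* $\pi(\mathbf a)$ lists:

- the time and node of each accepted call in $U$, and whether that node is old;
- the address of each read in $U$, and whether that page was written earlier in $U$.

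It has a prefix-free encoding of length $|\pi|=O(\lambda(1+e_U))$. By Kraft's inequality, the patterns of probability below $2^{-|\pi|-3\lambda}$ have total probability at most $2^{-3\lambda}$. There are at most $2^{2\lambda}$ intervals. So we may assume that, for every $U$, the actual pattern $\pi$ has probability at least $2^{-\gamma}$, where $\gamma=|\pi|+3\lambda$.

Given $Z_U$ and $\pi$, we *replay* $U$ on an arbitrary vector $\mathbf a'$, starting from the recorded memory.

- A call at a time listed in $\pi$ receives the recorded answer. If its node is not old, the challenge in that answer is replaced by the one in $\mathbf a'$. Other calls are answered by $F$.
- A page that the replay has already written returns what was written. Any other read returns the corresponding recorded content, or zero if there is none.

If $\pi(\mathbf a')=\pi$, the replay is exactly the guarded run on $\mathbf a'$. This follows by induction on the operations. The same nodes are accepted at the same times, and their tags, values and old challenges are fixed by the conditioning. A read of a page not yet written in $U$ has the same address in both runs, and returns the content from the start of $U$.

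Now take a task $(b,j,i)$ in the given set. The node $(b,j,i)$ is not old, and its value is in $Z_U$. If $\pi(\mathbf a')=\pi$, the replay produces the input of $(b,j+1,i)$ at a time listed in $\pi$. Lemma A.1 then yields

$$\sum_{s_0\le k<i}a'_k\,v_{(b,j,k)},$$

where $a'$ is the challenge that $\mathbf a'$ assigns to $(b,j,i)$. Let $g(\mathbf a')$ be the tuple of these results, with a default value if the extraction fails.

The true rows agree with $g$ with probability at least $2^{-\gamma}$. There are at most $2^{3\lambda}\le A^{N/2}$ rows, so Lemma A.5 applies, and the true rows belong to its list $\mathcal L$. This list is computable from $Z_U$, $\pi$ and the names of the tasks. There are between 1 and $e_U$ tasks, so $\gamma=O(\lambda e_U)$ and

$$H(v(D)\mid Z_U)\le\log|\mathcal L|+O(\lambda e_U)=O(\lambda e_U)\Big(N+\frac w{\log A}\Big)=O(\varepsilon we_U/\lambda).\qquad∎$$

### A.6 Proof of Theorems 4.1 and 4.2

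The values of the nodes are uniform and independent of $F$. For a fixed set $R$ of $k$ nodes, $H(v(R))<k(w'-5\lambda)$ has probability at most $2^{-5\lambda k}$. There are at most $2^{3\lambda k}$ such sets. Thus, with probability $1-O(2^{-\lambda})$, every $R$ satisfies

$$H(v(R))=w'|R|\pm O(\lambda)(1+|R|), \tag{5}$$

where the upper bound comes from writing the list out.

Fix a run with correct output in which (5) and the conclusions of Lemmas A.3, A.4 and A.7 hold. If $c=1$, assume the conclusion of Lemma A.2 as well. It suffices to prove (2) and (3) for such a run.

If the run makes more than $2PnlN\ge2PnK/w$ valid calls, then (2) is immediate and (3) follows from Lemma A.2. So assume that it makes at most that many.

By Lemmas A.3(a) and A.4, every task occurs. Call a position $i$ of sequence $b$, with $s<i<N$, *early* if node $(b,2,i)$ is called before node $(b,l,i-1)$. Each early position gives a different lucky call, so there are at most $\varepsilon Pn$ of them. Discard their tasks.

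For two remaining positions $i<i'$ of a sequence, first calls occur in the order

$$(b,2,i),\ (b,3,i),\ \dots,\ (b,l-1,i),\ (b,2,i'),\ \dots \tag{6}$$

This holds because $(b,2,i')$ comes after $(b,l,i'-1)$, which has $(b,l-1,i)$ as a parent.

At most $c+L-1=l-3$ different layers are resident during any $L$ consecutive slots. So those slots cannot contain calls to all of the layers $2,\dots,l-1$. Some sequence has at least $n/2$ remaining positions, and hence

$$T\ge Ln/2. \tag{7}$$

**The tree of windows.** Choose a shift $\theta\in\{0,\dots,L2^\lambda-1\}$. For $0\le k\le\lambda$, cut the run after every slot congruent to $\theta$ modulo $L2^k$. The pieces are the *windows* of level $k$. Level $\lambda$ has at most two windows, and we add the whole run as a root. This gives a tree with $\lambda+2$ levels in which each window has at most two children.

The *home* of a task is the lowest window that contains it. A remaining task is *isolated* if its home contains no other remaining task with the same matrix.

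**Lemma A.8.** *For some shift, the total size $m$ of the isolated tasks is at least $(1-O(\varepsilon))PnK/w$.*

*Proof.* Choose the shift uniformly. Fix a remaining position, and let $t_2\le\dots\le t_{l-1}$ be the slots of its first calls. Its tasks are $[t_j,t_{j+1}]$. Put $d_j=t_{j+1}-t_j$.

Suppose the home of task $j$ contains an earlier remaining task with the same matrix. By (6), the home then contains $[t_2,t_{j+1}]$, and it contains calls to all of the layers $2,\dots,l-1$. So it is not at level 0, and the task crosses the cut between its two children. In particular $d_j>0$.

That cut belongs to a level whose spacing exceeds $(t_{j+1}-t_2)/2$. It is therefore also a cut of the lowest level with this property. The task crosses a cut of that level with probability at most $2d_j/(t_{j+1}-t_2)$. Summing over the tasks with $d_j>0$ gives

$$\sum_j\frac{2d_j}{d_2+\dots+d_j}\le2\sum_{k=1}^T\frac1k\le2(1+\lambda).$$

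The same argument with time reversed handles later tasks. Thus each position has at most $4(1+\lambda)=O(\varepsilon l)$ non-isolated tasks in expectation.

Before any were discarded, the tasks had total size

$$P(l-3)(n-1)(s+n/2-s_0)=(1-O(\varepsilon))PnK/w .$$

Each task has size at most $N$, and $lN\le2K/w$. So the discarded and non-isolated tasks have expected total size $O(\varepsilon PnK/w)$. ∎

**Adding over the tree.** Fix such a shift. For a window $U$, let $D_U$ be the set of rows of the isolated tasks whose home is $U$. Let $R'_U$ be the union of the sets $D_{U'}$ over the proper descendants $U'$ of $U$, and put $R_U=R'_U\cup D_U$.

By isolation, the tasks that make up $D_U$ have distinct matrices, and $D_U$ is disjoint from $R'_U$. Moreover $\sum_U|D_U|=m$. Define

$$\Phi(U)=H(Z_U\mid v(R_U)),\qquad \Psi(U)=H(Z_U\mid v(R'_U)).$$

At level 0 we have $\Psi(U)\le H(Z_U)+O(1)$. At higher levels, $Z_U$ is computable from the records of the children. The sets $R_{U'}$ of the children can be marked inside $R'_U$ with two bits per element. Therefore

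$$\Psi(U)\le\sum_{U'\text{ child of }U}\Phi(U')+O(\lambda)(1+|R_U|). \tag{8}$$

Next we estimate $H\big(v(D_U),Z_U\mid v(R'_U)\big)$ in two ways. Describing $Z_U$ first and using Lemma A.7, it is at most

$$\Psi(U)+O(\varepsilon we_U/\lambda)+O(\lambda).$$

By symmetry of information, it is at least

$$H\big(v(D_U)\mid v(R'_U)\big)+\Phi(U)-O(\lambda)(1+|R_U|).$$

Applying (5) to $R_U$ and $R'_U$ shows that the first term here is at least $w'|D_U|-O(\lambda)(1+|R_U|)$. Together these give

$$\Phi(U)+w'|D_U|\le\Psi(U)+O(\varepsilon we_U/\lambda)+O(\lambda)(1+|R_U|). \tag{9}$$

Let $e$ be the total number of accepted calls and page reads. On each level, the numbers $e_U$ sum to $e$, and the sizes $|R_U|$ sum to at most $m$. There are $O(T/L+\lambda)$ windows, of which at most $T/L+2$ are at level 0.

Sum (9) over all windows and substitute (8). The terms $\Phi$ cancel, except for the nonnegative one at the root. Using (4) at level 0, we obtain

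$$w'm\le M(T/L+2)+(1+O(\varepsilon))we+O(\lambda)(T/L+\lambda)+O(\lambda^2)m .$$

By (7) and $\lambda^2\le\varepsilon w\le\varepsilon M$, this simplifies to

$$MT/L+we\ \ge\ (1-O(\varepsilon))wm .$$

Let $C_0$ be the number of valid calls per generated token. Accepted calls are valid, so $we\le Pn(Q+wC_0)$. Dividing by $Pn$, and using Lemma A.8 and $L\ge(1-2\varepsilon)(l-c)$, we conclude that

$$Q+wC_0+\frac{M\Lambda}{l-c}\ \ge\ (1-O(\varepsilon))K. \tag{10}$$

Since $C_0\le C$, this proves Theorem 4.1.

For $c=1$, summing Lemma A.2 over the slots gives $wC_0\le(1+O(\varepsilon))(M\Lambda+Q)$. Substituting this into (10) and using $1/(l-1)=O(\varepsilon)$ proves Theorem 4.2. ∎
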